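\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Component-wise soft clipping for stiff problems]{Analysis of Component-Wise Soft Clipping for Stiff Problems: Two Samples Suffice and One Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Component-wise soft clipping has been proposed as a remedy for stiff stochastic optimization problems. We determine how much stiffness such schemes can remove when they keep no information about individual components between steps. Consider least squares in high dimension $d$, with features whose unknown variances differ by a factor of up to $\kappa$. With one sample per step, and up to logarithms, halving the error takes $d\kappa^{1/2}$ steps for the best monotone scheme and $d\kappa^{1/4}$ steps for the best scheme overall. The second rate is attained by a clipping function that decays at infinity. The matching lower bound covers every stable update that treats the coordinates symmetrically.

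With two samples per step, the dependence on $\kappa$ becomes logarithmic. An explicit soft-clipping scheme then attains the minimax sample size for least squares, up to logarithms and in every dimension. On non-convex objectives with symmetric unimodal noise, it matches the error bound of stochastic gradient descent preconditioned with the unknown noise variances, up to one logarithm.
\end{abstract}

\maketitle

\section{Introduction}
We study the minimization of
\begin{equation*}
F(w)=\E[f(w,\xi)],\qquad w\in\R^d,
\end{equation*}
from independent samples of $\xi$. The basic method is stochastic gradient descent (SGD),
\begin{equation*}
w_{k+1}=w_k-\alpha_k\nabla f(w_k,\xi_k).
\end{equation*}
It is slow on \emph{stiff} problems, where the largest curvature limits the step size and the smallest sets the speed. A common cause is bad scaling. If the $i$th feature of a regression problem has size $s_i\in[1,\sqrt\kappa]$, then both the curvature and the variance of the gradient noise in component $i$ are proportional to $s_i^2$. SGD may then need $d\kappa$ samples, although about $d$ are enough to estimate the solution.

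\citet{WES} introduced a class of schemes that apply a soft-clipping function to each component of the stochastic gradient. They expected these to help on stiff problems while using only gradient data from the current iterate, and they support this with an experiment on a diagonal quadratic. Their error bounds, however, depend on the global Lipschitz constant and show no gain over SGD. This leaves open how much stiffness can be removed without a history of gradients, and which clipping function should be used.

Our answer involves the following family. At $w_k$, draw $m\in\{1,2\}$ independent stochastic gradients $g^1,\dots,g^m$, write $g_i=(g_i^1,\dots,g_i^m)\in\R^m$ for their $i$th components, and set
\begin{equation}\label{eq:scheme}
(w_{k+1})_i=(w_k)_i-\alpha_k\,\frac{g_i^1+\dots+g_i^m}{(1+\|g_i\|/\sigma)^q},\qquad 1\le q\le 1+\frac m2 .
\end{equation}
Here $\sigma>0$ is the noise level. The choice $m=q=1$ is the usual component-wise soft clipping. For $q>1$ the function is not monotone: a very large gradient component produces a small step.

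\section{Related Works}
Norm-wise soft clipping,
\begin{equation*}
w_{k+1}=w_k-\frac{\alpha_k\nabla f(w_k,\xi_k)}{1+\alpha_k\|\nabla f(w_k,\xi_k)\|},
\end{equation*}
was analyzed by \citet{ES}. Norm-wise hard clipping on high-dimensional least squares was studied by \citet{Marshall}. The component-wise class of \citet{WES} does not require monotonicity, and one of its examples is a sine function. This freedom is the starting point of the present article. Functions that return to zero are classical in robust statistics \citep{Andrews}, where they serve to reject outliers.

The closest results concern signSGD. \citet{Xiao} showed that on least squares it acts, in a high-dimensional limit, as a preconditioner with entries $1/s_i$. This is also the preconditioner that the second-moment estimate of Adam \citep{Adam} aims at. The resulting square-root change of the spectrum underlies the scaling laws of \citet{Kim} and \citet{WangSign}. We take from these works the idea that a nonlinearity, averaged over the noise, becomes a preconditioner. Symmetric unimodal noise was used for sign methods by \citet{Bernstein}. The power transformations of \citet{Yuan} and \citet{WangPower} are monotone.

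The idea of normalizing with two independent gradients at the same point is due to \citet{Andradottir}, whose update is
\begin{equation*}
w_{k+1}=w_k-\alpha_k\Big(\frac{g^1}{\max(\varepsilon,\|g^2\|)}+\frac{g^2}{\max(\varepsilon,\|g^1\|)}\Big).
\end{equation*}
It rescales all components by the same factors.

If vectors may be stored between steps, more is known. Momentum reduces $d\kappa$ to $d\kappa^{1/2}$ \citep{Jain}. Running estimates of the feature sizes give scale invariance \citep{Ross}, and \citet{Lin} study division by a running second moment without the square root. The memory cost of such estimates has motivated optimizers without state, see e.g.\ \citet{Scetbon}. Finally, lower bounds based on the symmetries of an algorithm appear in \citet{Ng} and \citet{Abbe}. The symmetry that we use exchanges features of different scales, so it does not preserve the distribution of the features.

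\section{Contributions}
Up to logarithms and for large $d$, the number of steps needed to halve the error in badly scaled least squares is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Class of schemes & Number of steps\\
\hline
one sample, radial (SGD, norm-wise clipping) & at least $d\kappa$\\
one sample, monotone (hard, soft, sign) & exactly $d\kappa^{1/2}$\\
one sample, arbitrary & exactly $d\kappa^{1/4}$\\
two samples, \eqref{eq:scheme} with $q=2$ & at most $d$\\
\hline
\end{tabular}
\end{center}
Thus component-wise clipping is better than norm-wise clipping by a power of $\kappa$, and every monotone clipping function is suboptimal by a further power. The one-sample scheme with $q=3/2$ is also faster than SGD with the exact preconditioner $1/s_i$. The lower bounds allow the update to be redesigned at every step using the whole past, as long as it treats the coordinates symmetrically and the loss stays bounded.

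The two-sample result needs no relation between $d$ and $\kappa$. It gives the minimax sample size up to logarithms, and it has a counterpart for general non-convex objectives. None of our upper bounds assumes an a priori moment bound on the iterates. To our knowledge, the one-sample barrier and its disappearance with a second sample are both new.

\section{Setting}
We summarize the setting here and give the formal statements in Appendix~\ref{sec:assumptions}. Throughout,
\begin{equation*}
S=\operatorname{diag}(s_1,\dots,s_d),\qquad 1\le s_i\le\sqrt\kappa,
\end{equation*}
and the schemes \eqref{eq:scheme} do not know the $s_i$. The assumptions contain a regularity parameter $\nu\ge1$. The letters $C,c,C_0,c_0,\dots$ denote positive constants that depend only on $\nu$.

Assumption~\ref{ass:general} describes a general objective. The noise in component $i$ is symmetric, unimodal and of size $\sigma s_i$, and $F$ is $L$-smooth in the norm $\|S\cdot\|$. The constant $L$ is free of the stiffness when the noise variances are proportional to the curvatures.

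Assumption~\ref{ass:ls} describes least squares, where this proportionality is automatic. The features are $x=Sz$, the correlation matrix $\Sigma$ of $z$ is well conditioned, and the labels have Gaussian noise of variance $\sigma^2$. With the residual $r$, the Hessian $H=S\Sigma S$ and $\|v\|_H^2=\langle v,Hv\rangle$, we have
\begin{equation*}
\nabla f(w,\xi)=rx,\qquad F(w)=\tfrac12\big(\sigma^2+\|w-w_*\|_H^2\big).
\end{equation*}
This gradient noise is skewed, so it is not covered by Assumption~\ref{ass:general}.

Assumption~\ref{ass:stateless} defines the \emph{stateless} one-sample schemes to which the lower bounds apply. They have the form $w_{k+1}=w_k-G_k(x_k,r_k)$, where $G_k$ commutes with permutations and sign changes of the coordinates.

\section{Convergence Analysis}
We begin with the decrease in one step for a general objective. All proofs are in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:descent}
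Let Assumption~\ref{ass:general} hold and let $\{w_k\}$ be generated by \eqref{eq:scheme}. Then
\begin{equation*}
\E[F(w_{k+1})]-\E[F(w_k)]\le-\frac{\alpha_k}{36}\,\E\big[\min(\|S^{-1}\nabla F(w_k)\|^2,\sigma^2)\big]+\alpha_k^2B,
\end{equation*}
where $B=CL\sigma^2d\,\kappa^{2-q}\ln(\mathrm e\kappa)$.
\end{lemma}

Summation gives the first main result.

\begin{theorem}\label{thm:nonconvex}
Under the conditions of Lemma~\ref{lem:descent},
\begin{equation*}
\min_{1\le k\le K}\E\big[\min(\|S^{-1}\nabla F(w_k)\|^2,\sigma^2)\big]
\le36\,\frac{F(w_1)-\inf F+B\sum_{k=1}^K\alpha_k^2}{\sum_{k=1}^K\alpha_k}.
\end{equation*}
In particular, for $m=q=2$ the bound holds with $B=CL\sigma^2d\ln(\mathrm e\kappa)$.
\end{theorem}

For $m=q=2$, this is the standard bound for SGD with the preconditioner $S^{-2}$, apart from constants, the logarithm and the truncation at $\sigma^2$.

\begin{remark}\label{rem:more}
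A few more samples give two further improvements, with other constants. For $m=3$ and $q=2$, the factor $\ln(\mathrm e\kappa)$ disappears. For the five-sample step
\begin{equation*}
\alpha_kg_i^1\big/\big(1+\|(g_i^2,\dots,g_i^5)\|/\sigma\big)^2,
\end{equation*}
the bound for $m=q=2$ holds without symmetry or unimodality. It suffices that the variables $\zeta_i$ in Assumption~\ref{ass:general} have mean zero, variance at most one, and densities bounded by $\nu/(1+t^2)$.
\end{remark}

For least squares we obtain a faster rate, a smaller power of $\kappa$, and control of the whole trajectory.

\begin{theorem}\label{thm:ls}
There are constants $c_0,C_0,C_1,C_2$ with the following property. Let Assumption~\ref{ass:ls} hold, and suppose that either $q=2$ or $d\ge\kappa^{q-1}$. Put $D=d\kappa^{1-q/2}$. Let $\delta\in(0,1)$ and $\ell\ge\ln(\mathrm ed\kappa K/\delta)$, and assume that
\begin{equation*}
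K\ge C_0\ell^{12}D/\delta,\qquad\|w_1-w_*\|_H\le c_0\sigma/\ell^2.
\end{equation*}
Run \eqref{eq:scheme} with $\alpha_k=C_1\ell/K$. Then, with probability at least $1-\delta$, for all $0\le t\le K$,
\begin{equation*}
\|w_{t+1}-w_*\|_H\le2\mathrm e^{-\ell t/K}\|w_1-w_*\|_H+C_2\sigma\ell^4\sqrt{\frac{D}{\delta K}}.
\end{equation*}
\end{theorem}

The condition on $w_1$ can always be met by adding independent Gaussian noise to the labels. This raises $\sigma$ and keeps the stochastic gradient unbiased. Lowering the added noise in stages gives a global result.

\begin{corollary}\label{cor:global}
Let Assumption~\ref{ass:ls} hold, now allowing $\sigma=0$, and suppose that either $q=2$ or $d\ge\kappa^{q-1}$. Let $\|w_1-w_*\|_H\le R$ and $0<\varepsilon<R$. With a deterministic schedule of added label noise, \eqref{eq:scheme} reaches $\|w-w_*\|_H\le\varepsilon$ after
\begin{equation*}
\widetilde{\mathcal O}\Big(\frac{d\,\kappa^{1-q/2}}{\delta}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big)
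\end{equation*}
steps, and keeps $\|w_k-w_*\|_H\le3R$ throughout, with probability at least $1-\delta$. The notation hides powers of the logarithms of $d$, $\kappa$, $1/\delta$ and $(R+\sigma)/\varepsilon$. The parameters of the scheme depend only on $d,\kappa,\nu,\sigma,R,\varepsilon$ and $\delta$.
\end{corollary}

For $m=q=2$, no power of $\kappa$ remains, and $d\sigma^2/\varepsilon^2$ is the minimax order of the sample size for linear regression, see \citet{Mourtada}. With one sample, the best admissible choice is $q=3/2$, which leaves the factor $\kappa^{1/4}$. We show next that this factor is unavoidable.

\section{Lower Bounds}
Let $d=2n$ and $0<R\le\sigma$. We consider Assumption~\ref{ass:ls} with $z\sim N(0,I)$ and
\begin{equation}\label{eq:hard}
\big(s_i,\ (w_1-w_*)_i\big)=
\begin{cases}(1,\ R/\sqrt n), & i\le n,\\ (\sqrt\kappa,\ 0), & i>n.\end{cases}
\end{equation}
We call the first $n$ components \emph{slow} and the others \emph{stiff}. Given $M\ge2$, a run \emph{succeeds within $K$ steps} if, for some $k\le K+1$,
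\begin{equation*}
\|w_k-w_*\|_H\le R/2\quad\text{and}\quad\max_{j\le k}F(w_j)\le MF(w_*).
\end{equation*}
The second condition is a stability requirement. It plays a role similar to the moment bound assumed by \citet{WES}.

\begin{theorem}\label{thm:lower}
There are absolute constants $C_3,C_4$ with the following property. Let $\kappa\ge C_3\ln d$ and $d\ge C_3\sqrt{\kappa M}(\ln d)^{3/2}$. On the problem \eqref{eq:hard}, every scheme satisfying Assumption~\ref{ass:stateless} succeeds within $K$ steps with probability at most
\begin{equation*}
C_4\frac{\sqrt\kappa}{d}+C_4\frac{\sigma\sqrt M}{R\,\kappa^{\theta}}\Big(1+\frac{K\sqrt{M\ln d}}{d}\Big),\qquad\theta=\frac14.
\end{equation*}
The same holds with $\theta=1/2$ for monotone schemes and with $\theta=1$ for radial schemes. It also holds with $\theta=1/2$ for
\begin{equation*}
w_{k+1}=w_k-\alpha_kS^{-1}\nabla f(w_k,\xi_k),
\end{equation*}
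where $\alpha_k$ may depend on the past.
\end{theorem}

A stateless one-sample scheme could therefore improve on the exponent $1/4$ only by letting the loss grow by a power of $\kappa$ along the way. Combining the upper and lower bounds gives the exact exponents.

\begin{corollary}\label{cor:sharp}
Let $R=\sigma$, $M=10$, $d$ be even, and $C\ln d\le\kappa\le d^2/(C\ln^3d)$ with $C$ sufficiently large. Consider the least $K$ for which one scheme succeeds within $K$ steps, with probability at least $1/2$, on all problems satisfying Assumption~\ref{ass:ls} and $\|w_1-w_*\|_H\le R$. Up to powers of $\ln d$, it is $d\kappa^{1/4}$ among stateless one-sample schemes and $d\kappa^{1/2}$ among the monotone ones. These values are attained by the schemes of Corollary~\ref{cor:global} with $m=1$ and with $q=3/2$ and $q=1$, respectively.
\end{corollary}

\section{Conclusions}
Component-wise soft clipping provably reduces stiffness caused by bad scaling. With one sample per step, monotone clipping replaces $\kappa$ by its square root, and the best non-monotone clipping replaces it by its fourth root. Two samples at the same iterate leave only logarithms.

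The upper bounds use that the gradient noise reveals the scale of each component, and they do not address stiffness caused by strong correlations. The two-sample scheme needs both gradients separately. The lower bounds require stability and do not cover averaged mini-batches or methods with per-component state, such as Adam itself. We have not optimized the powers of the logarithms or tested the schemes numerically.

\appendix

\section{Elaboration on Proof Strategy}
This appendix is heuristic and is not used in the proofs. In the variable $s_i(w-w_*)_i$, the mean of the step \eqref{eq:scheme} contracts at a rate of about $\alpha s_i^{2-q}$. A larger $q$ thus makes the rates more alike, and $q=2$ makes them comparable. The variance of the step is about $\alpha^2s_i^{4-2q}\,\E\|u\|^{2-2q}$, where $u\in\R^m$ is the normalized noise. This expectation is finite for $q<1+m/2$ and diverges logarithmically at $q=1+m/2$, which explains the range of $q$.

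The divergence comes from stiff components whose gradients happen to be small. With one sample, a fraction $\kappa^{-1/2}$ of the stiff components look like slow ones, and a symmetric scheme must move them as it moves the slow ones. Such a move costs $\kappa$ times more in the loss. Hence the squared steps in the stiff block are at least $\kappa^{1/2}$ times those in the slow block. The lower bound combines this with the fact that one sample can remove only about a fraction $1/d$ of the squared error.

\section{Setting \& Assumptions}\label{sec:assumptions}
The norm $\|\cdot\|$ is the Euclidean norm or the induced operator norm. All samples are independent copies of $\xi$, and $w_1$ is deterministic.

\begin{assumption}[General objective]\label{ass:general}
The function $F$ is differentiable and bounded below, and
\begin{equation*}
F(w+v)\le F(w)+\langle\nabla F(w),v\rangle+\tfrac L2\|Sv\|^2\quad\text{for all }v,w\in\R^d.
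\end{equation*}
For every $w$ and $i$, the variable
\begin{equation*}
\zeta_i=\big(\partial_if(w,\xi)-\partial_iF(w)\big)/(\sigma s_i)
\end{equation*}
has variance at most one and a density that is even, non-increasing on $[0,\infty)$ and bounded by $\nu$.
\end{assumption}
The laws of the $\zeta_i$ may depend on $w$, and different components need not be independent.

\begin{assumption}[Least squares]\label{ass:ls}
We have $\xi=(x,Y)$ and $f(w,\xi)=r^2/2$ with $r=\langle x,w\rangle-Y$. Here $x=Sz$ and $Y=\langle x,w_*\rangle-\sigma\epsilon$, with $\epsilon\sim N(0,1)$ independent of $z$. The matrix $\Sigma=\E[zz^T]$ has unit diagonal and satisfies $\Sigma\succeq\nu^{-1}I$. Moreover:
\begin{enumerate}
\item each $z_i$ has a density bounded by $\nu$;
\item $\E\,\mathrm e^{\langle z,y\rangle}\le\mathrm e^{\nu\|y\|^2}$ for all $y\in\R^d$;
\item $\E[z_j\mid z_i]=\Sigma_{ij}z_i$ for all $i,j$;
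\item $\E(\sum_i\psi_i(z_i))^2\le\nu\sum_i\E\,\psi_i(z_i)^2$ for all odd measurable $\psi_i$.
\end{enumerate}
\end{assumption}
Condition (4) implies $\Sigma\preceq\nu I$. The assumption holds for independent, symmetric, uniformly sub-Gaussian $z_i$ with unit variances and uniformly bounded densities. It also holds for $z\sim N(0,\Sigma)$ with any correlation matrix satisfying $\nu^{-1}I\preceq\Sigma\preceq\nu I$. To verify (4) in that case, expand the $\psi_i$ in Hermite polynomials. The covariance matrix in degree $j\ge1$ is the entrywise power $\Sigma^{\circ j}$, and $\nu I-\Sigma^{\circ j}=(\nu I-\Sigma)\circ\Sigma^{\circ(j-1)}\succeq0$ by the Schur product theorem.

\begin{assumption}[Stateless one-sample scheme]\label{ass:stateless}
In the setting of Assumption~\ref{ass:ls}, the update is $w_{k+1}=w_k-G_k(x_k,r_k)$. The measurable map $G_k\colon\R^d\times\R\to\R^d$ is chosen before the $k$th sample is drawn, possibly at random and using the entire past. It satisfies $G_k(Px,r)=PG_k(x,r)$ for every signed permutation matrix $P$.
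\end{assumption}
Such a scheme is \emph{monotone} if $|x_i|\le|x_j|$ implies $|G_k(x,r)_i|\le|G_k(x,r)_j|$. It is \emph{radial} if $G_k(x,r)$ is always a scalar multiple of $x$.

\section{Example Methods}
\begin{example}
Applying one odd function to all components of $rx$ satisfies Assumption~\ref{ass:stateless}, also with added label noise. This includes all four examples of \citet{WES}. Their rational, arctangent and logarithmic schemes are monotone, as are component-wise hard clipping and signSGD. SGD and norm-wise clipping are radial. Adaptive scalar step sizes and thresholds are allowed in each case.
\end{example}

\begin{example}
For $m=1$, the scheme \eqref{eq:scheme} has the clipping function $x/(1+\alpha_k|x|/\gamma_k)^q$ with $\gamma_k=\sigma\alpha_k$. For $q=1$ this is the rational scheme of \citet{WES}. Their analysis treats clipping as a perturbation that vanishes as $\alpha_k\to0$. Our choice of $\gamma_k$ keeps it active at every step.
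\end{example}

\section{Proofs}\label{sec:proofs}
Put $\tau=\kappa^{-1/2}$ and, for $u=(u^1,\dots,u^m)\in\R^m$,
\begin{equation*}
\phi_i^l(u)=\frac{s_i^2u^l}{(1+s_i\|u\|)^q}.
\end{equation*}
With $u_i=g_i/(\sigma s_i)$, the scheme \eqref{eq:scheme} reads
\begin{equation}\label{eq:scaled}
s_i(w_{k+1}-w_k)_i=-\alpha_k\sigma\sum_{l=1}^m\phi_i^l(u_i).
\end{equation}
Since $1/s_i\ge\tau$ and $0\le2(q-1)\le m$, we have
\begin{equation}\label{eq:pointwise}
\begin{split}
|\phi_i^l(u)|&\le s_i^{2-q}(\tau+\|u\|)^{1-q},\\
(\tau+\|u\|)^{2-2q}&\le1+(\tau+\|u\|)^{-m}.
\end{split}
\end{equation}

\subsection{General objectives}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
The steps are bounded, so all expectations are finite. Condition on $w_k$, fix $i$ and put $h=h_i=\partial_iF(w_k)/(\sigma s_i)$. The entries of $u_i$ are independent copies of $h+\zeta$, where $\zeta$ has a density $p$ as in Assumption~\ref{ass:general}.

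Suppose that $h>0$. The function $\pi(t)=p(t-h)-p(t+h)$ is non-negative for $t\ge0$, and $\E\,\psi(h+\zeta)=\int_0^\infty\psi\pi\,\mathrm dt$ for odd $\psi$. Taking $\psi(t)=t$ shows that $t\pi(t)/h$ is a probability density on $[0,\infty)$. Moreover,
\begin{equation*}
(h+\zeta)|h+\zeta|\le\zeta|\zeta|+2h|\zeta|+h^2,
\end{equation*}
so taking $\psi(t)=t|t|$ shows that the mean of this density is at most $h+2$.

Let $t'$ be the second entry of $u_i$, or $t'=0$ if $m=1$. Then $\E|t'|\le h+1$. The function $\phi_i^1$ is odd in its first argument $t$, and it is at least $t/(1+t+|t'|)^2$ for $t\ge0$, because $s_i\ge1$ and $q\le2$. Jensen's inequality gives
\begin{equation*}
\E\,\phi_i^1(u_i)\ge\E\int_0^\infty\frac{t\pi(t)}{(1+t+|t'|)^2}\,\mathrm dt\ge\frac{h}{(4+2h)^2}.
\end{equation*}
By symmetry, for all $h_i\in\R$ and all $l$,
\begin{equation}\label{eq:drift}
h_i\,\E\,\phi_i^l(u_i)\ge\tfrac1{36}\min(h_i^2,1).
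\end{equation}
The density of $u_i$ is at most $\nu^m$. Hence \eqref{eq:pointwise} yields
\begin{equation}\label{eq:second}
\E\,\phi_i^l(u_i)^2\le\kappa^{2-q}\Big(2+\nu^m\int_{\|u\|\le1}\frac{\mathrm du}{(\tau+\|u\|)^m}\Big)\le C\kappa^{2-q}\ln(\mathrm e\kappa).
\end{equation}
By smoothness and \eqref{eq:scaled},
\begin{equation*}
F(w_{k+1})-F(w_k)\le-\alpha_k\sigma^2\sum_{i,l}h_i\phi_i^l(u_i)+\frac{L\alpha_k^2\sigma^2}{2}\sum_i\Big(\sum_l\phi_i^l(u_i)\Big)^2.
\end{equation*}
Take expectations and use \eqref{eq:drift}, \eqref{eq:second} and $\sum_i\min(h_i^2,1)\ge\min(\sum_ih_i^2,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Sum Lemma~\ref{lem:descent} over $k\le K$, use $F(w_{K+1})\ge\inf F$, and divide by $\sum_k\alpha_k/36$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:more}]
We only need the analogues of \eqref{eq:drift} and \eqref{eq:second}. For $m=3$ and $q=2$, the same Jensen argument gives the lower bound $h/(5+3h)^2$. The second moment is at most $\E\|u_i\|^{-2}\le C$, since $\|u\|^{-2}$ is locally integrable in $\R^3$.

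For five samples, the scaled step is $\phi=u^1/(s_i^{-1}+\|u'\|)^2$, where $u'\in\R^4$ is independent of $u^1$. Since $\E\|u'\|\le2+2|h|$, we get
\begin{equation*}
h\,\E\phi\ge\frac{h^2}{(3+2|h|)^2},\qquad\E\phi^2\le(1+h^2)\,\E(\tau+\|u'\|)^{-4}.
\end{equation*}
For $|h|\le2$, the last expectation is at most $C\ln(\mathrm e\kappa)$, as in \eqref{eq:second}. For $|h|>2$, the density of $u'$ is at most $Ch^{-8}$ on $\|u'\|\le|h|/2$. The expectation is then at most $Ch^{-8}\ln(1+|h|/\tau)+16h^{-4}$. In both cases $\E\phi^2\le C\ln(\mathrm e\kappa)$.
\end{proof}

\subsection{Least squares}
Dividing $w$ and the labels by $\sigma$, we may assume that $\sigma=1$. Let $y=S(w-w_*)$. For the $l$th sample, put $t^l=\langle z^l,y\rangle$ and $r^l=t^l+\epsilon^l$, so that $u_i^l=z_i^lr^l$. Write $\E_0$ for the expectation under which the $r^l$ are standard normal and independent of the $z^l$. Define
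\begin{equation*}
W_i=\E_0\sum_lu_i^l\phi_i^l(u_i),\qquad\Psi_i^l=\frac{\phi_i^l(u_i)}{W_i},\qquad\Psi=\sum_l\Psi^l.
\end{equation*}
With $W=\operatorname{diag}(W_i)$, the scheme becomes $y_{k+1}=y_k-\alpha_kW\Psi_k$. We have
\begin{equation}\label{eq:W}
c\,s_i^{2-q}\le W_i\le2s_i^{2-q}.
\end{equation}
Indeed, the expression under $\E_0$ lies between $s_i^{2-q}\|u_i\|^2/(1+\|u_i\|)^2$ and $s_i^{2-q}\|u_i\|^{2-q}$. Furthermore, $\E_0\|u_i\|^2=m$, and $\|u_i\|\ge1/(8\nu)$ with probability at least $1/4$.

\begin{lemma}\label{lem:response}
Let Assumption~\ref{ass:ls} hold with $\sigma=1$, and let $\|y\|\le1$ and $\ell\ge\ln(\mathrm ed\kappa)$. Then
\begin{equation*}
\|\Psi\|^2\le Cd\kappa^{q-1},\qquad\E[\Psi\Psi^T]\preceq C\ell^4I,\qquad\|\E\Psi-\Sigma y\|\le C\ell^2\|y\|^3.
\end{equation*}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:pointwise} and \eqref{eq:W}.

Let $\omega(a)=1+(\tau+|a|)^{-1}$. Then $\omega(ab)\le3\omega(a)\omega(b)$. This is clear if $|a|\ge1$ or $|b|\ge1$, and otherwise it follows from $(\tau+|a|)(\tau+|b|)\le3(\tau+|ab|)$. By \eqref{eq:pointwise} and \eqref{eq:W},
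\begin{equation*}
(\Psi_i^l)^2\le C\prod_{j=1}^m\omega(z_i^j)\,\omega(r^j).
\end{equation*}
Condition (1) gives $\E\,\omega(z_i)\le C\ell$. Now freeze $r\in\R^m$ and let $\E_z$ denote the expectation over the features only. Since $\Psi_i^l$ is odd in $z_i^l$, we may apply condition (4) conditionally on the other sample. For every unit vector $e$, this gives
\begin{equation}\label{eq:frozen}
\E_z\langle e,\Psi^l\rangle^2\le C\ell^m\prod_{j=1}^m\omega(r^j).
\end{equation}

Let $\varphi$ be the standard normal density. Given the features, $r$ has the density $\prod_j\varphi(r^j-t^j)\le1$. Condition (2) gives $\Prob(|r^j|>\ell)\le C\mathrm e^{-\ell}$. Therefore
\begin{equation*}
\E\langle e,\Psi^l\rangle^2\le C\ell^m\Big(\int_{-\ell}^{\ell}\omega(a)\,\mathrm da\Big)^m+Cd\kappa\,\mathrm e^{-\ell}\le C\ell^{2m},
\end{equation*}
which proves the second bound.

For the third bound, write
\begin{equation*}
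\E\Psi^l=\E_z\int_{\R^m}\Psi^l\prod_j\varphi(r^j-t^j)\,\mathrm dr.
\end{equation*}
The function $\Psi^l$ is odd in $r^l$ and even in the other entry of $r$. We may thus replace the product by
\begin{align*}
&\frac{\varphi(r^l-t^l)-\varphi(r^l+t^l)}2\prod_{j\ne l}\frac{\varphi(r^j-t^j)+\varphi(r^j+t^j)}2\\
&\qquad=t^lr^l\prod_j\varphi(r^j)+\varrho(r,t),
\end{align*}
where the equality defines $\varrho$. We claim that
\begin{equation*}
\int_{\R^m}\varrho(r,t)^2\prod_j\big(1+(r^j)^2\big)\,\mathrm dr\le C\|t\|^6.
\end{equation*}
For $\|t\|\le1$ this follows from Taylor's formula, since the symmetrized product is odd in $t$ and we have subtracted its linear part. For $\|t\|>1$, estimating the terms separately gives the bound $C\prod_j(1+(t^j)^2)\le C\|t\|^6$.

By the Cauchy--Schwarz inequality, \eqref{eq:frozen} and condition (2),
\begin{align*}
\Big|\E_z\int\langle e,\Psi^l\rangle\varrho\,\mathrm dr\Big|
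&\le C\Big(\ell\int_\R\frac{\omega(a)}{1+a^2}\,\mathrm da\Big)^{m/2}\big(\E\|t\|^6\big)^{1/2}\\
&\le C\ell^m\|y\|^3.
\end{align*}
It remains to compute the main term. Condition (3) gives $\E[t^l\mid z_i^l]=(\Sigma y)_iz_i^l$, so
\begin{equation*}
\sum_l\E_0[\Psi_i^lr^lt^l]=(\Sigma y)_i\sum_l\E_0[\Psi_i^lu_i^l]=(\Sigma y)_i.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $p_k=\Sigma^{1/2}y_k$, so that $\|p_k\|=\|w_k-w_*\|_H$. Put $A=\Sigma^{1/2}W\Sigma^{1/2}$. By \eqref{eq:W}, its spectrum lies in $[\lambda_0,2\nu D/d]$, where $\lambda_0>0$ depends only on $\nu$. Choose $C_1=2/\lambda_0$ and write $\alpha=C_1\ell/K$ and $\rho=\mathrm e^{-\ell/K}$. For large $C_0$, we have $\alpha D\le1$ and $\alpha\|A\|\le1$.

Let $\E_k$ denote the expectation given the past before step $k$, and define
\begin{equation*}
\beta_k=\Sigma^{-1/2}\E_k\Psi_k-p_k,\qquad\zeta_k=\Sigma^{-1/2}(\Psi_k-\E_k\Psi_k)\,\one_{\{\|y_k\|\le1\}}.
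\end{equation*}
The $\zeta_k$ are martingale differences. Put
\begin{equation*}
P_j=\alpha A(I-\alpha A)^{j-1},\qquad N_t=\sum_{k=1}^tP_{t+1-k}\zeta_k.
\end{equation*}
If $\|y_k\|\le1$ for all $k\le t$, then $p_{k+1}=p_k-\alpha A(p_k+\beta_k+\zeta_k)$ for these $k$, and hence
\begin{equation}\label{eq:duhamel}
p_{t+1}=(I-\alpha A)^tp_1-\sum_{k=1}^tP_{t+1-k}\beta_k-N_t.
\end{equation}
For $a\in(0,1]$ we have $a(1-a)^{j-1}\le a\mathrm e^{1-ja}\le(2/j)\mathrm e^{-ja/2}$ and $\sum_ja^2(1-a)^{2j-2}\le a$. Thus
\begin{equation}\label{eq:kernel}
\|P_j\|\le\frac2j\rho^j,\qquad\sum_{j=1}^K\frac2j\le2\ell,\qquad\sum_j\operatorname{tr}P_j^2\le C\alpha D.
\end{equation}

\emph{The noise.} We claim that, with probability at least $1-\delta$,
\begin{equation}\label{eq:noise}
\max_{t\le K}\|N_t\|\le\eta:=C\ell^4\sqrt{D/(\delta K)}.
\end{equation}

Suppose first that $q=2$, so that $D=d$ and $\|A\|\le2\nu$. By Lemma~\ref{lem:response}, the martingale $Z_t=\alpha A\sum_{k\le t}\zeta_k$ satisfies $\E\|Z_K\|^2\le C\ell^6d/K$. Summation by parts gives $N_t=Z_t-\sum_{k<t}P_{t-k}Z_k$, so $\max_t\|N_t\|\le3\ell\max_t\|Z_t\|$. Doob's inequality proves \eqref{eq:noise}.

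Suppose instead that $d\ge\kappa^{q-1}$. We use the Bernstein form of \citet[Theorem~3.4]{Pinelis}. It states that if martingale differences in a Hilbert space have norms at most $a$, and their conditional second moments sum to at most $b^2$ almost surely, then the norm of their sum exceeds $x$ with probability at most
\begin{equation*}
2\exp\big(-x^2/(2b^2+2ax/3)\big).
\end{equation*}
For fixed $t$, Lemma~\ref{lem:response} and \eqref{eq:kernel} show that the terms of $N_t$ satisfy these conditions with $a=C\alpha D$ and $b^2=C\ell^4\alpha D$. Take $x=C(b\sqrt\ell+a\ell)\le C\ell^3\sqrt{D/K}$. A union bound over $t\le K$ proves \eqref{eq:noise}.

\emph{The nonlinear term.} Fix a small $c_0$, and then take $C_0$ so large that $\eta\le c_0/\ell^2$. Put $e_t=\rho^t\|p_1\|+\eta$. On the event \eqref{eq:noise}, we show by induction that $\|p_{t+1}\|\le2e_t$. This is clear for $t=0$.

Assume that $\|p_k\|\le2e_{k-1}\le4c_0/\ell^2$ for all $k\le t$. Then $\|y_k\|\le1$ for these $k$, and Lemma~\ref{lem:response} gives
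\begin{equation*}
\|\beta_k\|\le C\ell^2\|p_k\|^3\le Cc_0^2\ell^{-2}e_{k-1}.
\end{equation*}
We also have $\|I-\alpha A\|\le\rho$ and $\rho^{t+1-k}e_{k-1}\le e_t$. By \eqref{eq:duhamel} and \eqref{eq:kernel},
\begin{equation*}
\|p_{t+1}\|\le e_t+Cc_0^2\ell^{-1}e_t\le2e_t
\end{equation*}
if $c_0$ is small enough. This is the asserted bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
Use $J=\lceil\log_2(R/\varepsilon)\rceil$ stages, each with
\begin{equation*}
K=\big\lceil C\ell^{12}JD(1+\sigma^2/\varepsilon^2)/\delta\big\rceil
\end{equation*}
steps. Here $\ell\ge3$ is chosen so that $\ell\ge\ln(\mathrm ed\kappa KJ/\delta)$. A constant multiple of $\ln(\mathrm ed\kappa(R+\sigma)/(\delta\varepsilon))$ suffices.

In stage $j=0,\dots,J-1$, put $R_j=2^{-j}R\ge\varepsilon$ and $\sigma_j=\max(\sigma,\ell^2R_j/c_0)$. Add Gaussian noise of variance $\sigma_j^2-\sigma^2$ to the labels, and run \eqref{eq:scheme} with $\sigma_j$ in place of $\sigma$.

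If the stage starts with error at most $R_j$, Theorem~\ref{thm:ls} applies with failure probability $\delta/J$. For large $C$, the second term in its bound is at most $R_j/4$. The first term is always at most $2R_j$, and it is at most $R_j/4$ for $t=K$. So the error stays below $3R_j$ and ends below $R_{j+1}$. A union bound over the stages completes the proof.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Again let $\sigma=1$. We may assume that $K\le d^3$, since otherwise the bound exceeds one. Put $s=\sqrt\kappa$, $\lambda=4\sqrt{\ln d}$ and $T=2\sqrt M$. For large $C_3$ we have $s\ge2\lambda$. Split the scaled error and the scaled step into their slow and stiff blocks:
\begin{equation*}
y_k=S(w_k-w_*)=(u_k,v_k),\qquad SG_k(x_k,r_k)=(a_k,b_k).
\end{equation*}

From the first $k$ with $1+\|y_k\|^2>M$ onwards, replace $G_k$ by zero. This does not affect success. Every nonzero step now starts at a point with $1+\|y_k\|^2\le M$. Moreover, $\|b_k\|>T$ can occur for at most one $k$, because it forces $\|v_{k+1}\|>\sqrt M$.

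In the general case $\theta=1/4$, let $\bar a_k$ be $a_k$ with all entries of modulus greater than $T/s$ replaced by zero. In the other three cases let $\bar a_k=a_k$. Put $U_k=\sum_{j<k}\bar a_j$.

\emph{Step 1: each step is nearly orthogonal to any given vector.}
Let $\chi_k$ be the larger of $|\cos\angle(v_k,b_k)|$ and $|\cos\angle(U_k,\bar a_k)|$, where a cosine is zero if one of the vectors vanishes. Put $X=\sum_{k\le K}\chi_k^2$.

Condition on the past and on $G_k$, and suppose that $G_k\ne0$. If $r$ is frozen and $z\sim N(0,I)$, then the laws of $b_k$ and $\bar a_k$ are invariant under signed permutations of $\R^n$. After normalization, their second moment matrices are therefore multiples of the identity with trace at most one. Each squared cosine thus has mean at most $1/n$.

The true joint density of $(z,r)$ is the standard normal density of $z$ multiplied by $\varphi(r-\langle z,y_k\rangle)\le1$. Also, $\Prob(|r|>\lambda\sqrt M)\le2d^{-8}$. Integrating over $|r|\le\lambda\sqrt M$ gives $\E\chi_k^2\le4\lambda\sqrt M/n+2d^{-8}$, so
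\begin{equation}\label{eq:X}
\E X\le CK\sqrt{M\ln d}\,/d.
\end{equation}

\emph{Step 2: stability limits the stiff steps.}
Let $Z$ be the sum of $\|b_k\|^2$ over all steps before the last nonzero one. Summing
\begin{equation*}
\|b_k\|^2=\|v_{k+1}\|^2-\|v_k\|^2+2\langle v_k,b_k\rangle
\end{equation*}
over these steps gives $Z\le M+2\sqrt{MXZ}$. Hence $Z\le2M+4MX$. Including the last step, we obtain
\begin{equation}\label{eq:V}
V:=\sum_{k\le K}\min(\|b_k\|^2,T^2)\le6M(1+X).
\end{equation}

\emph{Step 3: the stiff steps limit the slow steps.}
Partition $[-\lambda,\lambda]$ into intervals of equal length $h\in[1/(2\lambda\sqrt M),1/(\lambda\sqrt M)]$. Let $E_k$ be the event that the $k$th sample has the following properties:
\begin{enumerate}
\item[(a)] $|\epsilon|\le\lambda$, $\max_{i\le n}|x_i|\le\lambda$ and $\sum_{i\le n}x_i^2\le2n$;
\item[(b)] at least $n/2$ stiff entries satisfy $|x_j|\ge s/2$;
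\item[(c)] every interval contains at most $nh$ slow entries of $x$ and at least $nh/(10s)$ stiff entries.
\end{enumerate}
On $[-\lambda,\lambda]$, a slow entry has density at most $0.4$ and a stiff entry has density at least $0.24/s$. Further, $nh/s\ge(C_3/16)\ln d$, and there are at most $d^2$ intervals. Gaussian tail bounds and Chernoff bounds give $\Prob(E_k^c)\le Cd^{-5}$ for large $C_3$.

Put $E_k'=E_k\cap\{\|b_k\|\le T\}$ and
\begin{equation*}
Q=\sum_{k\le K}\|\bar a_k\|^2\one_{E_k'},\qquad N=\sum_{k\le K}\#\{i:(\bar a_k)_i\ne(a_k)_i\}\,\one_{E_k'}.
\end{equation*}
We claim that
\begin{equation}\label{eq:QN}
\E Q\le C\kappa^{-2\theta}\,\E V,\qquad\E N\le C\sqrt\kappa.
\end{equation}
In the three special cases, $N=0$. Properties (a) and (b) show that, on $E_k$,
\begin{equation*}
\|b_k\|^2\ge
\begin{cases}
s^2\|a_k\|^2/2 & \text{for monotone schemes},\\
s^4\|a_k\|^2/16 & \text{for radial schemes},\\
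s^2\|a_k\|^2/16 & \text{for }G_k=\alpha_krS^{-1}x.
\end{cases}
\end{equation*}
This proves \eqref{eq:QN} in those cases. Note that Step~1 used only signed permutations within each block, so it also applies to the last scheme.

In the general case, condition on the past and on $G=G_k\ne0$. The density of $(x,r)$ is proportional to
\begin{equation*}
\exp\Big(-\frac12\sum_{i=1}^d\frac{x_i^2}{s_i^2}-\frac12\epsilon^2\Big),\qquad\epsilon=r-\langle x,w_k-w_*\rangle.
\end{equation*}
For $i\le n<j$, write $i\sim j$ if $x_i$ and $x_j$ lie in the same interval. Suppose that $i\sim j$ and $|\epsilon|\le\lambda$, and exchange $x_i$ and $x_j$ while keeping $r$ fixed. The first term in the exponent changes by at most $\lambda h\le1$. The value of $\epsilon$ changes by at most $2h\sqrt M\le2/\lambda$, so the second term changes by at most $3$. The exchange therefore changes the density by a factor of at most $\mathrm e^4$. It also preserves (c), and it exchanges the entries $G_i$ and $G_j$ of $G(x,r)$ while leaving the others unchanged.

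Let $\psi(t)$ be either $\min(s^2t^2/T^2,1)$ or $\one_{\{s|t|>T\}}$, and put $\Gamma=\sum_{j>n}\psi(G_j)$. On $E_k'$ we have $\Gamma\le1$, and hence $\Gamma\le2$ after one exchange. Changing variables gives
\begin{equation*}
\E\big[\psi(G_i)\one_{\{i\sim j\}}\one_{E_k'}\big]\le\mathrm e^4\,\E\big[\psi(G_j)\one_{\{i\sim j\}}\one_{\mathrm{(c)}}\one_{\{\Gamma\le2\}}\big].
\end{equation*}
Sum over all $i\le n<j$. On the left, every $i$ has at least $nh/(10s)$ partners $j$. On the right, every $j$ has at most $nh$ partners $i$. Consequently,
\begin{equation}\label{eq:exchange}
\E\Big[\one_{E_k'}\sum_{i\le n}\psi(G_i)\Big]\le10\mathrm e^4s\,\E\big[\Gamma\one_{\{\Gamma\le2\}}\big]\le20\mathrm e^4s\,\E\min(\Gamma,1).
\end{equation}
For the first choice of $\psi$, this yields
\begin{equation*}
\E\big[\|\bar a_k\|^2\one_{E_k'}\big]\le Cs^{-1}\,\E\min(\|b_k\|^2,T^2).
\end{equation*}
For the second choice, the left side of \eqref{eq:exchange} is the mean of the $k$th term of $N$, and the right side is at most $Cs\,\Prob(\|b_k\|>T)$. Take total expectations and sum over $k$. Since $\|b_k\|>T$ occurs at most once, we obtain \eqref{eq:QN}.

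\emph{Step 4: the slow block cannot move far.}
Suppose that the run succeeds at the index $k_*$, that all the $E_k$ occur, and that $N\le n/4$. Then $E_k'$ occurs for every $k<k_*$. The vectors $u_{k_*}$ and $u_1-U_{k_*}$ agree in at least $3n/4$ entries. Hence
\begin{equation*}
R/2\ge\|u_{k_*}\|\ge\sqrt3R/2-\|U_{k_*}\|,
\end{equation*}
and $U:=\max_{k\le k_*}\|U_k\|\ge R/3$. On the other hand, summing
\begin{equation*}
\|U_{k+1}\|^2\le\|U_k\|^2+2\chi_k\|U_k\|\|\bar a_k\|+\|\bar a_k\|^2
\end{equation*}
gives $U^2\le2U\sqrt{XQ}+Q$, so $U\le(1+2\sqrt X)\sqrt Q$.

By Markov's inequality, the probability of success is at most
\begin{equation*}
CKd^{-5}+\frac{4\,\E N}{n}+\frac3R\,\E\big[(1+2\sqrt X)\sqrt Q\big].
\end{equation*}
The first two terms are at most $C\sqrt\kappa/d$. By the Cauchy--Schwarz inequality, \eqref{eq:V} and \eqref{eq:QN}, the last expectation is at most $C\sqrt M\kappa^{-\theta}(1+\E X)$. Inserting \eqref{eq:X} completes the proof.
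\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For large $C$, Theorem~\ref{thm:lower} applies, and the terms of its bound that do not contain $K$ sum to at most $1/4$. Success with probability $1/2$ therefore requires $K\ge c\,d\kappa^\theta/\sqrt{\ln d}$.

Conversely, $d\ge\sqrt\kappa$, so Corollary~\ref{cor:global} applies with $m=1$, $q\in\{1,3/2\}$, $\varepsilon=R/2$ and $\delta=1/2$. The bound $\|w_k-w_*\|_H\le3\sigma$ gives $F(w_k)\le10F(w_*)$. Both schemes satisfy Assumption~\ref{ass:stateless}, and the one with $q=1$ is monotone.
\end{proof}

\end{document}
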